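# The horizon needed to break an informational cascade in a common-value investment game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the persistence of informational cascades among many forward-looking players. In the investment game of Vasal and Anastasopoulos, $N$ players privately learn their own types, and from an explicit set of common beliefs it is an equilibrium to herd until the end. We ask when herding is the only equilibrium outcome. We treat the case in which investing pays the sum of all types and the observation noise does not depend on actions. The *depth* of a cascade is the absolute public expectation of that sum. For every $\alpha>1/6$, we prove that all Nash equilibria of the $T$-period game herd at depths above $B(\alpha)^TN^\alpha$. We give matching constructions, for large $N$, in the cascades that form when one observation of each player becomes public. At depth of order $N^\alpha$, the shortest horizon that admits a non-herding equilibrium is exactly $3$ for $0<\alpha<1/6$ and is $\Theta(\log N)$ for $1/6<\alpha\le1/2$. For $\alpha>1/2$ it is at least $\exp(\Omega(N^{2\alpha-1}))$. When such a cascade has depth $O(\sqrt N)$, a logarithmic horizon also allows a perfect Bayesian equilibrium to reach the correct action with probability arbitrarily close to one.

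## I. Introduction

People who learn from each other's actions can settle on a common choice while most of their information is still private. In the classical models of Banerjee [2] and Bikhchandani, Hirshleifer and Welch [3], every player acts once. Nobody has a reason to pay for revealing information, so such an informational cascade is permanent.

Vasal and Anastasopoulos [1] developed a framework for cascades among players who act in every period. They give a backward/forward algorithm for structured perfect Bayesian equilibria (SPBE) and apply it to an investment game. Their Theorem 2 identifies a set of common beliefs, independent of the horizon, at which ignoring private information solves the fixed-point equation of the algorithm.

This theorem establishes that a cascade can persist. To predict that it will persist, one needs the same conclusion for every equilibrium. A long-lived player might act against the herd in order to provoke informative actions from others. With many players there is much information to gain, but each player has little influence on its release. In this paper we determine how these two effects balance.

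### A. Contributions

We consider the investment game of [1] with equal weights on all types and action-independent observation noise. Every belief of depth $d\ge2$ then lies in the cascade set of [1].

(a) In Theorem 1 we show that, for every $\alpha>1/6$ and every common belief, all Nash equilibria herd if $d>B(\alpha)^TN^\alpha$. The strategies may be asymmetric and may depend on the whole history.

(b) In Theorem 2 we show that the exponent $1/6$ cannot be lowered. Suppose one observation of each player has been made public and $4\le d\le c_0N^{1/6}$. For large $N$, the algorithm of [1] itself produces a three-period equilibrium that leaves the cascade and that every player prefers to herding.

(c) In Theorem 3 we show that the exponential dependence on $T$ is also necessary, up to depth $O(\sqrt N)$. For the same beliefs, $O(\log(2+d/N^{1/6}))$ periods suffice to break the cascade, and $O(\log N)$ periods suffice to correct it with high probability. These equilibria are perfect Bayesian. We do not claim that they are structured.

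### B. Relevant literature

*1) Learning with forward-looking players.* Bistritz, Heydaribeni and Anastasopoulos [4] study an infinite-horizon buying game. They find that cascades are likely in large populations at a fixed discount factor, and that undiscounted players can avoid bad cascades when the product is bad. Huang, Strack and Tamuz [5] bound the asymptotic speed of learning a common state in all equilibria.

Closest to our constructions is the work of Rosenberg, Solan and Vieille [6] on two players who trade information through costly actions. They prove a folk theorem for the infinite horizon, while in their leading example the trade unravels if the horizon is finite. The idea of using later disclosure to sustain earlier disclosure is theirs. None of these works determines the horizon needed to leave a cascade as the population grows.

*2) Incentives in long and large games.* Benoît and Krishna [7] showed how multiple equilibria near the end of a finite game can enforce earlier behavior. We apply their device at logarithmically many scales.

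Our lower bound builds on the principle that few independent players can be pivotal [8], [9]. Sugaya and Wolitzky [10] study collective and individual incentives in large repeated games with exogenous monitoring noise. Here actions are observed perfectly, and the equilibrium itself determines both the randomness and the available rewards. Our three-period example resembles the mixed equilibria of costly voting [11].

Section II sets up the model. Section III gives the lower bound, Section IV gives the constructions, and Section V concludes. The proofs are in the Appendices.

## II. General model

### A. Notation

Subscripts denote time and superscripts denote players. We write $u_+=\max(u,0)$, $h(u)=\mathbf 1\{u>0\}$ and $\operatorname{osc}f=\sup f-\inf f$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$ or on time.

### B. Model

There are $N\ge2$ players with independent static types $X^i\in\{-1,1\}$. In each period, player $i$ privately observes $X^i$ through a binary symmetric channel with crossover probability $p\in(0,1/2)$. The players then simultaneously take public actions $A^i_t\in\{0,1\}$. Player $i$ maximizes the expected sum of the unobserved rewards
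$$A_t^iS,\qquad S=\sum_jX^j .$$
This is the game of [1, Sec. IV-A] with $\lambda=1/N$ and $p_0=p_1=p$, and with rewards multiplied by $N$.

The *private mean* $Y^i_t$ is the expectation of $X^i$ given player $i$'s observations. The common belief $\pi_t^i$ is the law of $Y_t^i$ given past actions, and $m_t^i$ is its mean. Put
$$M_t=\sum_im_t^i,\qquad M_t^{-i}=M_t-m_t^i .$$
Given past actions, the types and observations of different players are independent [1, App. A]. Hence so are their current actions, and the expected reward from investing is $M_t^{-i}+Y_t^i$. The process $M_t$ is a martingale.

Let $\mathfrak D(\pi,k)$ be the $k$-period game that starts from a finitely supported common belief $\pi$. We write $M=M_1$ and $M'=M_2$, and call $d=|M|$ the *depth*.

**Definition 1.** A strategy profile *herds* if, almost surely, every player plays $h(M)$ in every period.

If $d\ge2$, then $h(M)$ is myopically optimal for every private mean, and herding regardless of the history is an equilibrium. This is the cascade of [1, Theorem 2].

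### C. Solution concepts

The lower bound covers all Bayesian Nash equilibria. The constructions are perfect Bayesian equilibria (PBE) in the sense used in [1]. We use three standard facts.

1. After a public history of positive probability, a Nash equilibrium induces a Nash equilibrium of the continuation game. Past observations beyond the private mean act as private randomization.
2. Every $\mathfrak D(\pi,k)$ has a PBE, since finite games have sequential equilibria [12].
3. Take first-period prescriptions and, after each action profile, a PBE at the updated belief. If the prescriptions are optimal given the continuation values, the result is a PBE.

In the third fact we follow [1] and treat an action of probability zero as uninformative about the player who took it. A player whose private mean is outside the support of the common belief simply best responds.

For an equilibrium of $\mathfrak D(\pi,k)$, let $V^i(y)$ be player $i$'s best-response value when its initial private mean is $y\in[-1,1]$. Define the public *gain* and the individual *cost* by
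$$G=\sum_{t=1}^k\big(\mathbb E(M_t)_+-M_+\big),\qquad K^i=\mathbb E\sum_{t=1}^k|M_t|\,\mathbf 1\{A_t^i\ne h(M_t)\}.$$

**Lemma 1.** In every Nash equilibrium of $\mathfrak D(\pi,k)$,
$$\operatorname{osc}V^i\le2k,\qquad \big|V^i(y)-(kM_++G-K^i)\big|\le4k\quad\text{for all }y.$$
Moreover, $0\le G\le k\sqrt N$ and $K^i\le k(|M|+\sqrt N)$.

*Proof:* See Appendix A.

## III. A lower bound for all equilibria

**Theorem 1.** For every $\alpha>1/6$ there is a constant $B=B(\alpha)$ such that the following holds for all $N$, $T$ and $\pi$. Every Nash equilibrium of $\mathfrak D(\pi,T)$ herds under any one of these conditions:

(a) $d>B^TN^\alpha$;

(b) $d\ge3+\sqrt{2N\ln(TN)}$;

(c) $T\le2$ and $d>2$.

*Proof:* Part (a) is a joint induction on the region where herding can fail and on the gain available inside it. See Appendix B.

**Remark:** Part (b) compares the cost of one dissent with the value of perfect information, and says nothing below depth $\sqrt N$. Part (a) covers cascades that are wrong with probability close to $1/2$, where perfect information would be worth far more than one dissent costs.

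## IV. Breaking informational cascades

Let $\rho=1-2p$. We write $\mathfrak D_{N,D}(T)$ for the $T$-period game in which $(N+D)/2$ players, called *class $+$*, have prior mean $\rho$. The others, called *class $-$*, have prior mean $-\rho$. The depth is $d=\rho|D|$.

This is the continuation game of [1] when, starting from the uniform prior, all players follow their first observation. Our results concern this continuation game. We do not claim that the preceding period is in equilibrium with every continuation that we construct.

### A. Example with three periods

**Theorem 2.** Fix $p$. There are $c_0,c_1>0$ such that, for large $N$ and $4\le d\le c_0N^{1/6}$, the game $\mathfrak D_{N,D}(3)$ has an SPBE that is generated by the algorithm of [1] and does not herd. The expected number of first-period dissents is $\Theta(N^{1/3})$. Every player, at every private mean, obtains at least $c_1N^{1/3}$ more than under herding.

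*Proof:* See Appendix C.

**Remark:** Theorem 2 of [1] is worded as a statement about the solutions of the fixed-point equation, and its proof verifies that herding is a solution. The example shows that it must be read in this existential sense.

**Remark:** The exponent has a simple heuristic explanation. Suppose dissents give $M'$ a standard deviation $\sigma\gtrsim d$. If $M'$ lands near zero, many players reveal information, which is worth about $\sqrt N$. One more dissent raises the probability of this event by about $d/\sigma^3$ and costs about $d$. Benefit and cost balance at $\sigma\approx N^{1/6}$.

### B. Example with a logarithmic horizon

**Theorem 3.** Fix $p$, $\Lambda>0$ and $\eta>0$. There is a constant $C$ such that the following holds for large $N$ and $4\le d\le\Lambda\sqrt N$.

(a) If $T\ge C\ln(2+d/N^{1/6})$, then $\mathfrak D_{N,D}(T)$ has a PBE that does not herd.

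(b) If $C\ln N\le T\le N^{1/3}$, it has a PBE in which, with probability at least $1-\eta$, all players play $h(S)$ in every period $t>C$.

*Proof:* A group of players reports its private information. Honest reports are enforced by sometimes requiring a player to repeat its report against the herd. That requirement is enforced by the prospect of reports from a smaller group, and so on down to the example of Theorem 2. See Appendices D and E.

**Corollary 1.** Fix $p$, and let $T^*$ be the least horizon for which $\mathfrak D_{N,D}(T)$ has a Nash equilibrium that does not herd. If $d=\Theta(N^\alpha)$, then for large $N$,
$$T^*=3\quad(0<\alpha<\tfrac16),\qquad T^*=\Theta(\log N)\quad(\tfrac16<\alpha\le\tfrac12),\qquad T^*\ge e^{cN^{2\alpha-1}}\quad(\tfrac12<\alpha\le1).$$
The same holds with PBE in place of Nash equilibrium.

*Proof:* The upper bounds are Theorems 2 and 3(a). The lower bounds follow from Theorem 1, with part (a) applied to an exponent in $(1/6,\alpha)$. ∎

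**Remark:** Let $D$ be the sum of the first observations under the uniform prior. Then $(D,S)/\sqrt N$ is asymptotically normal with correlation $\rho$, so the typical depth has order $\sqrt N$. If $T\le c\ln N$ for a small constant $c$, all continuation equilibria herd with probability tending to one. The herd is then wrong with limiting probability $\arccos(\rho)/\pi$. With $T=\lceil C\ln N\rceil$, suitable continuation equilibria reduce the error probability to any prescribed positive level.

## V. Conclusion

In the common-value investment game, herding becomes an equilibrium at constant depth. For any fixed horizon of at least three periods, it is guaranteed to be the only outcome from depth $N^{1/6+o(1)}$, and this exponent is exact. A typical cascade needs a horizon of order $\log N$ before any equilibrium departs from it, and that order also suffices to correct it.

We have not proved a matching upper bound for $\alpha>1/2$. Other open directions are unequal weights on types, and whether structured equilibria alone can attain the logarithmic horizon.

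## Appendix A

*Proof of Lemma 1:* Under any strategy, player $i$ earns
$$\mathbb E\sum_tA^i_t\sum_{j\ne i}X^j+\mathbb E\sum_tA^i_tX^i .$$
The second term is at most $k$ in absolute value. The maximum of the first does not depend on $y$, because the player can simulate the observations belonging to any other initial mean. Thus $\operatorname{osc}V^i\le2k$.

The equilibrium payoff is the $\pi^i$-average of $V^i$. It equals $\mathbb E\sum_tA_t^i(M_t^{-i}+Y_t^i)$, which is within $2k$ of $\mathbb E\sum_tA_t^iM_t=kM_++G-K^i$. The last two bounds hold because $M_t$ is a martingale with $\mathbb E(M_t-M)^2\le\operatorname{Var}S\le N$. ∎

Replacing $(x,a)$ by $(-x,1-a)$ changes rewards by a term that does not depend on actions. This symmetry preserves equilibria, gains, costs, surpluses over herding and $\operatorname{osc}(V^i-V^j)$. We use it to assume $M\ge0$ in Appendices B and C.

**Lemma 2.** Let $Z$ be a sum of independent centered variables $Z_j$ with $|Z_j|\le2$. Let $\sigma^2=\operatorname{Var}Z$, $x\in\mathbb R$ and $R=1+|x|+\sigma$. Then:

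(a) $P(|x+Z|\le w)\le Cw/R$ for $w\ge1$;

(b) $\mathbb E(1+|x+Z|)^{-\gamma}\le C_\gamma R^{-\gamma}$ for $0<\gamma<1$;

(c) $\|Z\|_u\le C_u(1+\sigma)$ for $u\ge2$, and $\mathbb EZ_+\ge c\sigma$ if $\sigma\ge1$.

*Proof:* For (a), we may assume $w<R/8$ and $\sigma>0$. The nonuniform Berry–Esseen inequality (see [13]) states that
$$|P(Z\le\sigma v)-\Phi(v)|\le C\sigma^{-3}(1+|v|)^{-3}\sum_j\mathbb E|Z_j|^3 .$$
Hence $|P(Z\le u)-\Phi(u/\sigma)|\le C/(\sigma+|u|)$. The $N(0,\sigma^2)$ density at $u$ obeys the same bound. On $[-x-2w,-x+w]$ we have $\sigma+|u|\ge R/2$, which gives (a).

By (a), the expectation in (b) is at most $\gamma\int_1^\infty u^{-\gamma-1}\min(1,Cu/R)\,du\le C_\gamma R^{-\gamma}$.

The first part of (c) follows from Rosenthal's inequality [14], $\mathbb E|Z|^u\le C_u(\sigma^u+\sum_j\mathbb E|Z_j|^u)$. The second follows from Hölder's inequality, since $2\mathbb EZ_+=\mathbb E|Z|\ge\sigma^3/\|Z\|_4^2$. ∎

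We also use the following identity for the $\mathrm{Bin}(n,q)$ probabilities $b_n$:
$$b_{n-1}(j-1)-b_{n-1}(j)=b_n(j)\,\frac{j-nq}{nq(1-q)}.\tag{1}$$

## Appendix B (Proof of Theorem 1)

**Part (a).** We may assume $\alpha<1/4$. Put
$$\beta=\frac1{2\alpha}\in(2,3),\qquad \theta=\frac{\beta-1}2\in(\tfrac12,1),\qquad U_k=B^kN^\alpha .$$
The constants $C$ below depend only on $\alpha$, and $B$ is large compared with them. We prove by induction that every Nash equilibrium of every $\mathfrak D(\pi,k)$ has two properties:

(i) it herds if $d>U_k$;

(ii) $G\le U_k^\beta(1+d)^{-\theta}$.

Both are clear for $k=1$. Assume them up to $k$. Applying (i) at each public history of positive probability shows that, with $k$ periods,
$$K^i\le\sum_{j\le k}U_j\le2U_k.\tag{2}$$

Now take an equilibrium with $k+1$ periods and $M=d$. Let $G_A$ and $K_A^i$ be the gain and costs of the continuation after the first action profile $A$. Both vanish when $|M'|>U_k$. Put
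$$q_i=P(A^i=0),\qquad s^2=\sum_iq_i(1-q_i),\qquad\sigma^2=\operatorname{Var}M',\qquad R=1+d+\sigma.$$
The increment $M'-d$ is a sum of independent centered terms, and changing one action changes it by at most $2$. Therefore $\sigma\le2s$ and
$$P(|M'|\le w\mid A^i)\le P(|M'|\le w+2).$$
Also $\sigma\le\sqrt N$.

*The incentive constraint.* For $0<q_i<1$ let
$$\Delta_i=\mathbb E[G_A\mid A^i=0]-\mathbb E[G_A\mid A^i=1].$$
At some private mean, player $i$ weakly prefers action $0$, although this forgoes at least $d-2$ at once. Lemma 1 gives
$$d-2\le2k+\Delta_i+\mathbb E[K^i_A\mid A^i=1]+8k .$$
By (2) and Lemma 2(a),
$$d\le\Delta_i+CU_k^2/R+12k.\tag{3}$$

Let $Q=\sum_i(\mathbf 1\{A^i=0\}-q_i)$. Fix $r\in(1,1/\theta)$, with conjugate exponent $r'>2$. By (ii), Hölder's inequality and Lemma 2(b),(c),
$$\sum_iq_i(1-q_i)\Delta_i=\mathbb E[G_AQ]\le U_k^\beta\,\|(1+|M'|)^{-\theta}\|_r\,\|Q\|_{r'}\le CU_k^\beta R^{-\theta}(1+s).$$
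Averaging (3) with weights $q_i(1-q_i)/s^2$ yields
$$d\le\frac{CU_k^\beta}{R^\theta s}+\frac{CU_k^2}R+12k\qquad\text{if }s\ge1.\tag{4}$$

*Proof of (i).* Let $d>BU_k$. For large $B$, the last two terms in (3) and (4) sum to at most $d/2$.

If $s\ge d^\theta$, then (4) gives $d^\beta=d^{1+2\theta}\le CU_k^\beta$, a contradiction.

If $0<s<d^\theta$, apply Markov's inequality and Lemma 2(c) with $u=3/(1-\theta)$. For a player with $0<q_i<1$,
$$d/2\le\Delta_i\le U_k^\beta\,P(|M'-d|\ge d/2)\le d^3\cdot Cd^{-3}=C,$$
which contradicts $d>B$.

Hence $s=0$. Then $M'=d$, and play herds from the second period. A player who plays $0$ in the first period would gain by always investing. This proves (i).

*Proof of (ii).* By (i), we may assume $d\le U_{k+1}$. Lemma 2(b) gives
$$G=k\big(\mathbb E(M')_+-d\big)+\mathbb EG_A\le k\sigma/2+CU_k^\beta(1+d)^{-\theta}.$$
For large $B$ it suffices to show that $k\sigma(1+d)^\theta\le U_{k+1}^\beta$.

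If $\sigma\le U_{k+1}$, this follows from $U_{k+1}^\theta\ge2k$.

If $\sigma>U_{k+1}$, then $s\ge\sigma/2\ge1$. Using (4) and $\sqrt N=B^{-k\beta}U_k^\beta$, we obtain
$$k\sigma(1+d)\le k\big(CU_k^\beta\sigma^{-\theta}+CU_k^2+13k\sqrt N\big)\le Ck^2B^{-k(\beta-2)}U_k^\beta\le U_k^\beta .$$
The last step holds for all $k\ge1$ once $B$ is large. This completes the induction.

**Part (b).** A player with private mean $y$ who starts with action $0$ earns at most $(T-1)\mathbb E[S_+\mid y]$. Always investing earns $T\,\mathbb E[S\mid y]$. By Hoeffding's inequality, starting with $0$ would therefore require
$$1\le\mathbb E[S\mid y]\le(T-1)\,\mathbb E[(-S)_+\mid y]\le(T-1)Ne^{-(d-2)^2/2N}<1 .$$
So everyone invests, $M'=M$, and the argument repeats.

**Part (c).** With at most two periods, a player's first action does not affect its information in the last period. Equilibrium play is thus myopic, and for $d>2$ it herds. ∎

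## Appendix C (Proof of Theorem 2)

Call a player in $\mathfrak D_{N,D}$ *fresh* if none of its earlier prescriptions depended on its private information. Let $\tau=\operatorname{artanh}\rho$. Every private mean has the form $\tanh(j\tau)$ with $j\in\mathbb Z$, so it is either at most $0$ or at least $\rho$. For a fresh player of class $+$, uniformly in $t\ge1$,
$$P(Y_t\le0),\quad P(Y_t\ge\tanh2\tau),\quad P\big(Y_{t+1}\le-\tfrac12\tanh t\tau\big)\ \ge\ c.\tag{5}$$
Indeed, each probability is positive for every $t$ and has a positive limit. The mirror bounds hold for class $-$.

Theorem 2 is a special case of the next lemma, which we also need later.

**Lemma 3.** Fix $p$ and $\varepsilon>0$. There are $c_0,c_1,C_1>0$ such that the following holds for large $N$. In any period $t$, let $F$ be a set of fresh players with at least $\varepsilon N/2$ members in each class, and suppose
$$4\le|M|\le W_0:=c_0N^{1/6}.$$
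Then the three-period game from this belief has an SPBE, generated by the algorithm of [1], with $\Theta(N^{1/3})$ expected dissents in its first period. It satisfies
$$V^i(y)\ge3(M^{-i}+y)_++c_1N^{1/3}\ \text{ for all }i,y,\qquad G\le C_1N^{1/3}.$$
For $i,i'\notin F$ it also satisfies $K^i\le4$ and $\operatorname{osc}(V^i-V^{i'})\le C_1N^{-1/6}$.

*Proof:* Let $M>0$. Choose $n=\lceil\varepsilon N/4\rceil$ members of $F$ of class $+$, and call them *active*. In the first period, an active player plays $0$ on the lowest $q$-quantile of its private mean, randomizing at an atom if necessary. All other players invest. Everyone is myopic in the last two periods.

Here $\nu=nq$ ranges over $[c_0^2N^{1/3},C_0N^{1/3}]$, with $c_0$ and $C_0$ chosen below. In particular $M\le\sqrt\nu$. Ties in the second period may be broken using the number $j$ of zeros, the player's own first action if it is active, and its identity if it is not. The estimates below hold for all such rules, and for large $N$ their constants do not depend on $c_0$ or $C_0$.

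*Step 1: the value of leaving the cascade.* Let $\mu$ be the difference between an active player's posterior means after actions $1$ and $0$. Since $q\to0$, the former is in $[\rho,\rho+o(1)]$. By (5), the latter is in $[-\tanh((t-1)\tau),0]$. Hence
$$\rho\le\mu\le\min\{2,\ 2\rho+\tanh((t-1)\tau)\},\qquad M'(j)=M-\mu(j-\nu).$$
Let $g(j)$ be the gain of the two-period continuation. Then $0\le g\le\sqrt N$, and $g(j)=0$ if $|M'(j)|>2$.

Choose $j_0$ with $|M'(j_0)|\le\mu/2$. Suppose $M'(j_0)\ge0$. A fresh inactive player of class $+$ then uses the threshold $\rho-M'(j_0)$, which lies in $[-\frac12\tanh((t-1)\tau),\rho]$. Its investment probability is monotone in its private mean, so by (5) the covariance of its action and its private mean is at least $c$. Its public mean therefore moves with variance at least $c$. If $M'(j_0)<0$, the same holds for class $-$.

In both cases there are at least $\varepsilon N/5$ such players, so Lemma 2(c) gives $g(j_0)\ge c\sqrt N$. Since $|j_0-\nu|\le\sqrt\nu/\rho+1$, Stirling's formula gives $b_n(j_0)\ge c\nu^{-1/2}$. Together with Lemma 2(a), this yields
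$$c\sqrt{N/\nu}\le\bar g:=\sum_jb_n(j)g(j)\le C\sqrt{N/\nu}.\tag{6}$$

*Step 2: incentives.* Let $\psi(y)$ be an active player's advantage from playing $0$ rather than $1$. If $|M_2^{-i}|>3$, either action leads to herding, with $g=0$ and the same continuation value.

The complementary event has probability $O(\nu^{-1/2})$. On it, the continuation value is $g+O(1)$, and it is $4$-Lipschitz in $y$. To see the latter, fix $u$ and consider $\mathbb E[(u+Y)_+\mid y]$ for a later private mean $Y$. If $|u|\ge1$, this is affine with slope $0$ or $1$. Otherwise it is a maximum, over decision rules, of affine functions of $y$ with slopes in $[-2,2]$.

Using (1), we get
$$\psi(y)=-(M-\rho+y)+\sum_jb_n(j)g(j)\frac{M-M'(j)}{\mu\nu(1-q)}+e(y),$$
where both $e$ and its Lipschitz constant are $o(1)$. Thus $\psi$ is strictly decreasing.

Both $M-\rho+y$ and, on the support of $g$, the difference $M-M'(j)$ lie in $[M/2,3M/2]$. By (6), the sum lies between $cM\sqrt N\nu^{-3/2}$ and $CM\sqrt N\nu^{-3/2}$. Choose $c_0$ small and $C_0$ large. Then $\psi>0$ everywhere at the lower endpoint for $\nu$, and $\psi<0$ everywhere at the upper endpoint.

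*Step 3: a fixed point.* Let $z$ be the finite array of second-period investment probabilities, indexed by the private mean and the data allowed for breaking ties. Define $\psi$ for arbitrary $(q,z)$, with the player best responding later. It is continuous in $(q,z)$.

Map $(q,z)$ to the pairs $(q',z')$ such that $z'$ is myopically optimal given $q$, and $q'$ lies in the projection of
$$\big[P(\psi(Y)>0),\ P(\psi(Y)\ge0)\big]$$
onto the allowed interval for $q$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

At a fixed point $z$ is myopic, so Step 2 applies and excludes both endpoints. Hence $P(\psi>0)\le q\le P(\psi\ge0)$. Since $\psi$ is decreasing, the quantile rule is optimal.

An inactive player's deviation leaves beliefs unchanged and loses current reward. In the last two periods, myopic play solves the fixed-point equation of [1] at every belief, as in Theorem 1(c). Distinct action profiles of the active players lead to distinct beliefs, so $z$ is a function of the belief and the private mean. We have obtained the required SPBE.

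*Step 4: the bounds.* By investing first and then playing myopically, any player earns at least $3M+\mathbb E[g\mid A^i=1]-O(1)$. On the support of $g$ we have $b_{n-1}(j)\ge b_n(j)/2$. The conditional expectation is therefore at least $\bar g/2$, which has order $N^{1/3}$ by (6). Also $G\le2\sqrt\nu+\bar g=O(N^{1/3})$.

Players outside $F$ depart from $h(M_t)$ only when $|M_t|\le2$, so $K^i\le4$. For two such players, the difference of continuation values is constant in $y$ unless $|M'|\le2$. That event has probability $O(N^{-1/6})$, and Lemma 1 gives the last bound. ∎

## Appendix D

A *reporting round* is specified by a set $\mathcal R$ of fresh players. Each reporter $i\in\mathcal R$ plays $h(Y^i)$, and everyone else plays $h(M)$. If $\mathcal R$ meets class $-$, we require the period to be $t\ge2$. By (5), each report then has probability in $[c,1-c]$. Changing one report from $0$ to $1$ raises $M'$ by an amount in $[\rho,2]$.

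Given $W$, call a report profile *central* if $|M'|\le2$ and *taxable* if $W/2\le|M'|\le W$. Let $\kappa$ be the least of the probabilities
$$P\big(\pm M'\in[W/2,W]\ \big|\ A^i=b\big),$$
taken over both signs, $i\in\mathcal R$ and $b\in\{0,1\}$.

**Lemma 4.** There is $C_*=C_*(p)$ such that the following holds for fixed positive integers $L,H$ and large $N$. Let $W\ge W_0$, and let $k\le W^{3/4}$ periods remain. Suppose each class represented in $\mathcal R$ has at least $n\ge W^2$ reporters. Assume:

(H1) After each central profile there is a PBE with $K^i\le W^2$ for all $i\in\mathcal R$.

(H2) For some $k'\le k-1-H$, after each taxable profile followed by herding until $k'$ periods remain, there is a PBE with
$$V^i(y)\ge k'(M_2^{-i}+y)_++H(W+2)\ \text{ for all }i,y,\qquad G\le LW^2,$$
and with $K^i\le W$ and $\operatorname{osc}(V^i-V^{i'})\le N^{-1/7}$ for all $i,i'\in\mathcal R$.

(H3) $\kappa HW\ge C_*\big(|M|+W+(LW^3+k\sqrt N)/n\big)$.

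Then there is a PBE that starts with the reporting round. Up to relabeling reporters, it uses the equilibria of (H1) and (H2) after central and taxable profiles, and it herds after all others. In the periods before the equilibrium of (H2), actions are uninformative, and on the equilibrium path non-reporters play $h(M')$.

*Proof:* *Step 1: incentives without taxes.* For each vector of class counts of the report $1$, select one profile and its continuation as described in the statement. Transfer this continuation to the other profiles with the same counts by permuting reporters within classes. The continuation gain then depends only on the counts.

Fix a reporter $i$. Write its advantage from reporting $1$ as
$$\psi(y)=M^{-i}+y+\phi(y),$$
where $\phi$ is the difference of expected continuation values.

Condition on the count in the other class, if there is one. Let $J$ be the count among the other reporters of $i$'s class, and put $\zeta(j)=P(J=j-1)-P(J=j)$. By (1) and Lemma 2,
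$$\sum_j|\zeta(j)|\le C/\sqrt n,\qquad\max_j|\zeta(j)|\le C/n .$$
After either report, a central profile has probability at most $C/\sqrt n\le C/W$.

At most $CW$ counts $j$ are taxable and at most $C$ are central. Hence the continuation gains satisfy
$$\sum_jG(j)\le C(LW^3+k\sqrt N).\tag{7}$$
The expected continuation cost of player $i$ is at most $W+W^2\cdot C/W\le CW$. Lemma 1 now gives
$$|\psi(y)|\le|M|+2+10k+CW+\frac Cn(LW^3+k\sqrt N)\le\frac{\kappa HW}4,\tag{8}$$
where the last step uses (H3) with $C_*$ large.

We also need $\phi$ to be nearly constant. Let $\bar V_j$ be the value function of one reporter in the continuation selected for count $j$. At any profile with that count, player $i$'s continuation value differs from $\bar V_j$ by a function of small oscillation. This oscillation is at most $4k$ at central profiles, at most $N^{-1/7}$ at taxable profiles, and zero otherwise. Averaging over future observations does not increase oscillation. Therefore
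$$\operatorname{osc}\phi\le2k\sum_j|\zeta(j)|+2N^{-1/7}+Ck/W=o(1).\tag{9}$$

*Step 2: taxes.* After a taxable profile, any set of players can be *taxed* as follows. A taxed player must play $1-h(M')$ for the next $H$ periods. If a taxed player fails to do so, everyone herds until the end. Other deviations in the waiting periods are ignored.

A tax costs at most $H(W+2)$, so compliance is optimal by (H2). All these actions are uninformative. A tax therefore lowers the taxed player's value by $H|M_2^{-i}+y|$ and changes nobody else's value.

*Step 3: calibration.* Suppose $\psi(\rho/2)>0$. Consider the profiles of the other reporters for which report $1$ by player $i$ leads to $M'\in[-W,-W/2]$. For a subset $E$ of these, tax $i$ if it reports $1$ and the others' profile is in $E$. If instead $\psi(\rho/2)\le0$, use report $0$ and the interval $[W/2,W]$.

In either case, $\psi(y)$ changes by
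$$H\,\mathbb E\big[\mathbf 1_E\,(M_2^{-i}+y)\big],$$
which moves $\psi(\rho/2)$ toward the opposite sign. Taking all eligible profiles moves it by at least $\kappa H(W/2-2)\ge\kappa HW/4$. Adding a single profile moves it by at most $H(W+2)(1-c)^{n-1}=o(1)$.

By (8), some choice of $E$ brings $\psi(\rho/2)$ to within $o(1)$ of zero. By (9), the advantage then becomes
$$(1+HP(E))(y-\rho/2)+o(1),$$
uniformly in $y$. It is negative for $y\le0$ and positive for $y\ge\rho$, so the prescribed report is optimal. By Step 2, each reporter can be calibrated separately.

Finally, tax any non-reporter who deviates in the reporting round, after every taxable profile. Whatever its private mean, such a deviation gains at most $4$ at once and loses at least $\kappa HW/4>4$ later. All prescriptions are now optimal. ∎

## Appendix E (Proof of Theorem 3)

Fix $\varepsilon\in(0,1/8]$ and take $W_0$ from Lemma 3. We choose a large constant $\omega$, then a large integer $L$, then a small $\delta\le\varepsilon^{1/3}$. Put
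$$W_\ell=2^\ell W_0,\qquad k_\ell=3+\ell(L+1),\qquad\ell(k)=\Big\lfloor\frac{k-3}{L+1}\Big\rfloor .$$
Let $\ell^*$ be the largest index with $W_{\ell^*}\le\delta\sqrt N$, and let $k^*=k_{\ell^*}=\Theta(\log N)$.

We reserve disjoint sets of players. The set $F_3$ has $\lceil\varepsilon N/2\rceil$ players of each class. For $k_1\le k\le k^*$, the set $F_k$ has $\lceil\omega^2W_{\ell(k)-1}^2\rceil$ players of class $+$. The latter sets contain at most $(L+1)\omega^2\delta^2N$ players in total. For small $\delta$, the reserve thus uses at most $\varepsilon N$ players of each class. This is feasible because $|D|=O(\sqrt N)$.

With $k$ periods left, call the players outside $\bigcup_{j\le k}F_j$ *spent*. Call a belief *admissible* if all the other players are fresh.

**Lemma 5.** The constants $\omega$ and $L$ can be chosen so that the following holds for large $N$. Let $k_1\le k\le k^*$ and $\ell=\ell(k)$, and let $\pi$ be admissible with $|M|\le W_\ell$. Then $\mathfrak D(\pi,k)$ has a PBE that does not herd and satisfies:

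(P1) $V^i(y)\ge k(M^{-i}+y)_++(k+L)W_\ell$ for all $i,y$;

(P2) $G\le LW_\ell^2$;

(P3) $K^i\le W_0$ and $\operatorname{osc}(V^i-V^{i'})\le N^{-1/7}$ for all spent $i,i'$.

The same holds for $k=3$ and admissible beliefs with $4\le|M|\le W_0$.

*Proof:* The case $k=3$ is Lemma 3, provided $L\ge C_1/c_0^2$. We proceed by induction on $k$. In this proof, $c$ and $C$ depend only on $p$ and $\varepsilon$. We apply Lemma 4 with
$$W=W_{\ell-1},\qquad\mathcal R=F_k,\qquad n=|F_k|,\qquad H=L,\qquad k'=k_{\ell-1}.$$
After the round, the reporters are spent and the belief is admissible.

Condition (H2) follows from the induction hypothesis at $k'$, since $(k'+L)W\ge L(W+2)$.

For (H1), use the induction hypothesis at $k-1$ if $k>k_1$. If $k=k_1$, take any PBE of the remaining $L+3$ periods. By (2) with $\alpha=1/5$, its costs are at most $2B^{L+3}N^{1/5}$. In both cases, spent players have cost at most $N^{1/4}\le W^2$ after a central profile.

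For (H3), condition on one report. Then $M'$ has mean at most $2W+2$ in absolute value, and standard deviation between $c\omega W$ and $C\omega W$. The Berry–Esseen inequality gives $\kappa\ge c/\omega$ for large $N$. Also $k\le7L\cdot8^{\ell-1}$ and $W^3=8^{\ell-1}c_0^3\sqrt N$, so $k\sqrt N\le CLW^3$. Thus (H3) follows from
$$cL/\omega\ge C(1+L/\omega^2),$$
which holds when first $\omega$ and then $L$ are large.

Lemma 4 therefore gives a PBE. We check the three properties.

For (P1), a player can act myopically now and afterwards always play $h(M_2^{-i}+y)$. By Lemma 2(c), its surplus over $k(M^{-i}+y)_+$ is at least
$$(k-1)(c\omega-5)W\ge4kW\ge(k+L)W_\ell .$$

For (P2), each count has probability at most $C/(\omega W)$. By (7),
$$G\le Ck\omega W+CLW^2/\omega\le4LW^2=LW_\ell^2 .$$

For (P3), a spent player follows the herd until the continuation equilibrium begins. Taxable profiles have probability at most $C/\omega\le1/2$, and central profiles have probability at most $C/W_0$. Since $k=O(\log N)$,
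$$K^i\le\frac{W_0}2+\frac{CN^{1/4}}{W_0}\le W_0,\qquad\operatorname{osc}(V^i-V^{i'})\le\frac{N^{-1/7}}2+\frac{Ck}{W_0}\le N^{-1/7}.\qquad∎$$

**The first reporting round.** Let everyone herd, with deviations ignored, until some period $t\ge2$ at which $k\le N^{1/3}$ periods remain. Apply Lemma 4 with $\mathcal R$ equal to all unreserved players, and with
$$W=W_{\ell^*}=\Theta(\sqrt N),\qquad n=N/4,\qquad k'=k^* .$$
We have $n\ge W^2$, and $k\le W^{3/4}$ for large $N$.

Any PBE satisfies (H1), since $K^i\le k(2+\sqrt N)\le W^2$ by Lemma 1. Because $|M|\le\Lambda\sqrt N$, the Berry–Esseen inequality bounds $\kappa$ below by a positive constant. The right side of (H3) is $O(\sqrt N)$, so (H3) holds for a large constant $H$. Condition (H2) follows from Lemma 5 because $k^*\to\infty$.

This round therefore starts a PBE whenever
$$k^*+H+1\le k\le N^{1/3}.$$

**Part (a).** Take $\varepsilon=1/8$. If $d\le W_{\ell^*}$, let $\ell$ be the least index with $d\le W_\ell$. Herd until $k_\ell=O(\ln(2+d/N^{1/6}))$ periods remain, and then use Lemma 5.

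If $d>W_{\ell^*}$, then $\ln(2+d/N^{1/6})=\Theta(\log N)$. Use the first reporting round with $k=k^*+H+1$.

**Part (b).** Choose a constant $t\ge2$ such that a fresh player's report in period $t$ differs from $h(X^i)$ with probability at most $\varepsilon$. Hold the first reporting round in that period. This is possible when $C\ln N\le T\le N^{1/3}$ and $C$ is large.

Each reserved player contributes at most $1$ to $\mathbb E(S-M')^2$, and each reporter contributes at most $4\varepsilon$. Hence $\mathbb E(S-M')^2\le6\varepsilon N$.

Put $u=\varepsilon^{1/3}\sqrt N\ge W$. By Chebyshev's inequality and Lemma 2(a),
$$P(|S-M'|>u)+P(|S|\le2u)\le C_p\,\varepsilon^{1/3},$$
where $C_p$ depends only on $p$. Outside these two events, $M'$ has the sign of $S$ and $|M'|>W$. All players then herd on $h(S)$ until the end. Choosing $\varepsilon$ with $C_p\varepsilon^{1/3}\le\eta$ completes the proof. ∎
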